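# Scaling Graph-based Semi-Supervised Learning to Many Labels in Sublinear Time per Label

Claude

*Autonomous unpublished manuscript*

## Abstract

Label propagation with count-min sketches resolves label scores of size $\tau$ by giving every node a sketch of width about $1/\tau$. Most nodes, however, are unlabeled. We ask whether they must all pay for the full width, and show that they need not. Let $\phi$ be the optimal value of the propagation objective per edge. In an unweighted graph, $\phi$ is at most twice the fraction of edges that touch a seed, and at most twice the fraction that join different classes. We propose Coarse-Sketch, which approximates every score of size at least $\tau$, at all $n$ nodes, to small relative error in time $n^{o(1)}|E|(1+\sqrt\phi/\tau)$. On a bounded-degree graph with a constant number of seeds per label, prediction with $n^{1/3}$ labels therefore takes almost-linear time. With randomly placed seeds, it takes time $n^{5/4+o(1)}$ for any number of labels. We also show that the factor $\sqrt\phi$ is optimal under the Strong Exponential Time Hypothesis.

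## 1 Introduction

Graph-based semi-supervised learning (SSL) starts from a few labeled seed nodes and spreads their labels along the edges of a graph [16, 20]. With $n$ nodes and $m$ labels, the result is an $n\times m$ matrix of scores, and each label costs one Laplacian solve. Talukdar and Cohen [15] showed that the labels can share this work. Their method, MAD-Sketch, propagates a count-min sketch in place of the score vector, and resolves scores of size $\tau$ with $\tilde O(1/\tau)$ solves.

When there are many labels, $1/\tau$ can be large. Predictions are read from the ranking of the labels at a node, and the best of a million labels may have a score near $10^{-6}$. Meanwhile the seeds, which are the only source of label information, are usually a small part of the graph. In this paper we ask: *must every unlabeled node pay for the full width of the sketch?* There can be $n/\tau$ scores of size $\tau$, so a faster method cannot even list them.

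We show that the effective width is $\sqrt\phi/\tau$, where $\phi$ is the optimal objective value per edge. This quantity is small if the seeds are few, and also if the classes form communities. Three results support the claim.

First, neighboring nodes have similar score vectors on average. This yields a compact representation of the whole score matrix.

Second, a compact representation can be computed without forming the matrix. Our algorithm splits the labels recursively and shrinks the graph for each group, guided by a count-min sketch of width two. Its running time is $n^{o(1)}|E|(1+\sqrt\phi/\tau)$. The main difficulty is that graph sparsifiers preserve energies, whereas we must preserve very small scores at individual nodes. We prove that sparsification also preserves these scores, provided it is confined to pieces on which they vary little.

Third, under the Strong Exponential Time Hypothesis (SETH), this running time is optimal for finding a nearly best label at every node, in every polynomial regime of labels and seeds.

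## 2 Related Work

The closest work is MAD-Sketch [15]. It also obtains smaller sketches when scores are skewed, or when each node lies in a small set of small max-conductance. Our bounds use neither condition. Ravi and Diao [12] replace the sketch with a short list of heavy labels at each node. Such a list needs length $1/\tau$ to hold all scores of size $\tau$.

Another approach is sampling. The score of a label at $v$ is the probability that a random spanning forest rooted at the seeds joins $v$ to that label [19]. Anari, Liu and Vuong [1] draw each such forest in time $\tilde O(n)$ after near-linear preprocessing. For constant relative error on scores of size at least $\tau$, the best bounds we know compare as follows.

| Method | Time |
|---|---|
| Count-min sketch [15] with a fast solver [14] | $\tilde O(\lvert E\rvert/\tau)$ |
| Random spanning forests [1, 19] | $\tilde O(\lvert E\rvert+n/\tau)$ |
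| This paper | $n^{o(1)}\lvert E\rvert(1+\sqrt\phi/\tau)$ |

On sparse graphs, such as nearest-neighbor graphs, our bound is polynomially smaller than both whenever $\phi$ and $\tau$ are polynomially small. On dense graphs, forest sampling can be faster. Entrywise solvers [5] give relative error for one right-hand side at a time.

Several ingredients come from earlier work. Kelner and Mądry [8] shortcut random walks across the clusters of a low-diameter decomposition. Durfee et al. [4] compute effective resistances by recursion on approximate Schur complements. Li and Schild [10] use sketches to find low-energy edges and eliminate them. The sparsifiers in [4, 10] preserve quadratic forms, which does not give relative error for scores. Logarithmic test functions and cutoff estimates are classical in elliptic equations [11], and Lemma 1 is a relative of the entropy bounds in [2]. Ordering the nodes along a spanning tree has been used for graph labeling by Herbster, Lever and Pontil [7].

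## 3 Preliminaries

### 3.1 Count-Min Sketches

A count-min sketch [3] has several rows. Each row partitions the labels at random into buckets and stores the total score of each bucket. The number of buckets is the *width*, and the number of rows is the *depth*. Since propagation is linear, one solve computes one bucket total at all nodes [15].

### 3.2 Graph-based Semi-Supervised Learning

**Notation.** For a function $f$ on the nodes of a weighted undirected graph $H$ and an edge $e=xy$, write $\nabla f=f(x)-f(y)$ and $\bar f=(f(x)+f(y))/2$. Thus $\nabla(fg)=\bar f\,\nabla g+\bar g\,\nabla f$. Define
$$\mathcal E_H(f,g)=\sum_e w_e\nabla f\,\nabla g,\qquad \mathcal E_H(f)=\mathcal E_H(f,f),\qquad \rho(H)=\sum_e 1/w_e .$$
In a connected graph, every effective resistance is at most the *total resistance* $\rho(H)$. We write $H'\approx_\gamma H$ if $(1+\gamma)^{-1}\mathcal E_H(f)\le\mathcal E_{H'}(f)\le(1+\gamma)\mathcal E_H(f)$ for all $f$. When merging nodes, we delete loops and add the weights of parallel edges. The notation $\tilde O$ hides powers of $\log n$, and $n$ is assumed large.

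A *network* for a label set $\Gamma$ is a connected weighted graph with a terminal $t_\ell$ for each $\ell\in\Gamma$, and possibly one more terminal, the *ground*. A function $h$ is *harmonic* if $\mathcal E_H(h,f)=0$ for every $f$ vanishing on the terminals. Harmonic functions obey the maximum principle, and minimize energy given their terminal values.

The *score* $Z_\ell$ is the harmonic function equal to 1 at $t_\ell$ and 0 at the other terminals. Put $Z_A=\sum_{\ell\in A}Z_\ell\le1$ for $A\subseteq\Gamma$, and
$$b(H)=\sum_{\ell\in\Gamma}\mathcal E_H(Z_\ell),\qquad \Phi(H)=\sum_e \overline{Z_\Gamma}(e)/w_e .$$

**The harmonic method.** The input is a connected graph $G=(V,E,W)$ with weights in $[1,n^{O(1)}]$. Each seed carries one of $m\ge2$ labels, and every label occurs. Merging the seeds of each label gives a network whose scores $Y_\ell$ are those of the harmonic method [20]. Let $b=b(G)$ be the optimal objective value, and let $\phi=b/|E|$.

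Comparing each $Y_\ell$ with an indicator function gives two bounds:

- $b$ is at most the *seed volume*, the total weighted degree of the seeds;
- $b$ is at most twice the weight of the edges cut by any labeling of $V$ that agrees with the seeds.

Modified Adsorption [16], with no prior on the real labels, is also of this form. Each seed is joined to the terminal of its label, and the regularizer joins each node to the ground. Theorems 2 and 3 apply to this network once all weights, including the new ones, are scaled to be at least 1.

### 3.3 Graph Algorithms

We use the following known results. The randomized ones succeed with probability $1-n^{-c}$ for any chosen constant $c$. The *Schur complement* $\mathrm{SC}(H,P)$ is the graph on $P$ in which the energy of $f$ is the least energy in $H$ of an extension of $f$. It preserves effective resistances within $P$.

**Theorem 1 (known results).** *Let $H$ be a connected graph with at most $n$ nodes and $s$ edges, and let $0<\gamma\le1/2$.*

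*(a) [14] A harmonic function with given terminal values can be computed to relative energy-norm error $\xi$ in time $\tilde O(s\log(1/\xi))$.*

*(b) [4, Theorem 2.2] A graph $H'\approx_\gamma\mathrm{SC}(H,P)$ with $\tilde O(|P|/\gamma^2)$ edges can be computed in time $\tilde O(s/\gamma^2)$.*

*(c) [13] Sampling by effective resistance gives, in time $\tilde O(s+|V(H)|/\gamma^2)$, a reweighted subgraph $H'\approx_\gamma H$. Each retained edge has $w'_eR_e=\Omega(\gamma^2/\log n)$, where $R_e$ is its effective resistance in $H$.*

*(d) [6, 9] Given edge lengths $\lambda_e\ge0$ and $\sigma>0$, region growing partitions the nodes into connected clusters of diameter at most $\sigma$ in time $\tilde O(s)$. It cuts $O(\sigma^{-1}\log n\sum_e\lambda_e)$ edges.*

The weight bound in (c) holds because edge $e$ is kept with probability $p_e=O(w_eR_e\gamma^{-2}\log n)$ and given weight $w_e/p_e$.

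## 4 Coarse-Sketch: Using Narrow Sketches to Shrink the Graph

The parameters are a resolution $\tau\in[1/n,1]$, an accuracy $\eta\in[1/n,1/2]$, and an integer $1\le D\le\log n$. Set
$$\gamma=\eta/\log^5 n,\qquad \sigma=\gamma\tau .$$
The basic operation, Reduce, takes a network $H^0$ for a label set $\Gamma$ and returns a network $H^2$ for the same set. We write $Z^i$ for the scores in $H^i$.

1. **Ground.** Compute $Z^0_\Gamma$ approximately. Merge into the ground a set of nodes that includes all those with $Z^0_\Gamma\le\sigma/2$ and none with $Z^0_\Gamma>\sigma$. Call the result $H^1$.
2. **Sketch.** Propagate a count-min sketch of width two and depth $O(\log n)$ on $H^1$. Row $j$ uses a uniformly random subset $A_j\subseteq\Gamma$ and its complement. Give each edge the length
$$\lambda_e=\max_j\Big(|\nabla Z^1_{A_j}(e)|+|\nabla Z^1_{\Gamma\setminus A_j}(e)|\Big),$$
computed from above with error at most $\sigma/|E(H^1)|$.
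3. **Cluster.** Apply Theorem 1(d) with diameter $\sigma$. Call the terminals and the endpoints of cut edges *portals*. Every cluster contains a portal.
4. **Eliminate.** Replace the subgraph induced by each cluster with an approximate Schur complement on its portals. To do so, apply Theorem 1(b) and then Theorem 1(c), each with accuracy $\gamma/3$. Keep the cut edges. Call the result $H^2$.

Reduce also returns a map $\pi$ from the nodes of $H^0$ to those of $H^2$. It sends each node to a portal in the cluster containing its image in $H^1$.

Coarse-Sketch arranges the labels as the leaves of a tree of depth $D$, with at most $\lceil m^{1/D}\rceil$ children per tree node. We identify a tree node with the set of labels below it. The root receives the network $G$. A child $\Gamma$ takes its parent's network, merges the terminals of labels outside $\Gamma$ into the ground, and applies Reduce to obtain its own network $H_\Gamma$. This merging does not change the scores of labels in $\Gamma$. At a leaf, we solve for the one remaining score.

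To obtain the estimate $\hat Y_\ell(v)$, follow the maps $\pi$ from $v$ down to the leaf $\ell$ and read the score there. To obtain all predictions, work upward from the leaves. Each node of each network records the best label and estimate recorded at its images in the children's networks.

## 5 Analysis

### 5.1 Neighboring nodes have similar scores

We begin with the reason that the scores can be compressed. Write $\|\nabla Z(e)\|_1=\sum_\ell|\nabla Z_\ell(e)|$.

**Lemma 1.** *For every network $H$ with label set $\Gamma$, every edge set $F$, and every $\theta>0$,*
$$\Big(\sum_{e\in F}\|\nabla Z(e)\|_1\Big)^2\le b(H)\,\ln(1+1/\theta)\sum_{e\in F}\frac{\overline{Z_\Gamma}(e)+\theta|\Gamma|}{w_e}.$$

*Proof.* The function $f=\ln(1+Z_\ell/\theta)$ agrees with $\ln(1+1/\theta)Z_\ell$ on the terminals. Hence $\mathcal E_H(Z_\ell,f)=\ln(1+1/\theta)\mathcal E_H(Z_\ell)$. For $x,y>0$ we have $(x-y)(\ln x-\ln y)\ge2(x-y)^2/(x+y)$, so
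$$\sum_e\frac{w_e(\nabla Z_\ell)^2}{\overline{Z_\ell}+\theta}\le\ln(1+1/\theta)\,\mathcal E_H(Z_\ell).$$
Sum over $\ell$ and apply Cauchy–Schwarz over the pairs $(e,\ell)\in F\times\Gamma$. ∎

This already reduces the storage needed for the additive guarantee of MAD-Sketch, which uses $\tilde O(n/\epsilon)$ words.

**Theorem 2.** *For $\epsilon\ge1/n$, there is a data structure of $O(n+\sqrt{nb\log m}/\epsilon)$ words that returns any $Y_\ell(v)$ with additive error $\epsilon$ in time $O(\log n)$.*

*Proof.* Apply Lemma 1 to a spanning tree with $\theta=1/m$, and list the nodes in depth-first order. The $\ell_1$ distances between consecutive score vectors sum to at most $2\sqrt{2nb\ln(m+1)}$.

For each label, store its score at the first node. Store a new position and score whenever the score has moved by more than $\epsilon/2$ since the last stored position. Round stored scores to within $\epsilon/2$. This uses $m+O(\sqrt{nb\log m}/\epsilon)$ entries, and a query is a binary search. ∎

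### 5.2 Sparsifying flat pieces preserves every score

Theorem 2 assumes that the scores are already known. To compute them, we must control the error of Step 4 at every node. The following bound does not depend on the number of pieces, although a random walk may cross very many of them.

**Lemma 2.** *Let $H$ and $H'$ be networks with the same nodes and terminals. Suppose that, apart from some edges common to both, they are edge-disjoint unions of pieces $H_C$ and $H'_C$. Here $H_C$ and $H'_C$ have the same node set $C$, and $H'_C\approx_\gamma H_C$ with $\gamma\le1$.*

*Let $h$ and $h'$ be harmonic in $H$ and $H'$ respectively, with the same terminal values in $[1,T]$. Suppose that $\max_Ch\le(1+\gamma)\min_Ch$ for every piece. For a sufficiently large absolute constant $c_0$, put*
$$\delta=c_0\,\gamma\,(1+\ln T)\,\ln\!\big(2+\rho(H')\mathcal E_H(h)/\gamma^2\big).$$
*If $\delta\le1$, then $|h-h'|\le\delta h'$ at every node.*

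*Proof.* We may assume that $h$ is not constant. Replace each common edge of weight $w$ by a path of $k\ge T/\gamma$ edges of weight $kw$. The functions $h,h'$ extend linearly, and $\rho(H')$ and $\mathcal E_H(h)$ are unchanged. Each new edge satisfies the hypotheses as a piece of its own. So we may assume that every edge lies in a piece.

Write $\mathcal E,\mathcal E',\mathcal E_C,\mathcal E'_C$ for the energies of $H,H',H_C,H'_C$. Put
$$c_C=\min_Ch,\qquad \mathcal D=\sum_Cc_C\mathcal E_C,\qquad \mathcal D'=\sum_Cc_C\mathcal E'_C,\qquad K=\max_x\frac{h(x)}{h'(x)}\ge1 .$$

Fix a non-terminal node $v$, and let $g$ be its Green's function in $H'$. That is, $g$ vanishes on the terminals, and $\mathcal E'(g,f)=f(v)$ for every $f$ vanishing there. We have $0\le g\le\rho(H')$ and
$$h(v)-h'(v)=\mathcal E'(g,h-h')=\mathcal E'(g,h).\tag{1}$$
For $a>0$ let $\chi_a=\min\{1,(g/a-1)_+\}$. With $a_0=\gamma^2/\mathcal E(h)$,
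$$g=\min(g,a_0)+\sum_{a=a_0,\,2a_0,\,4a_0,\dots}a\chi_a .\tag{2}$$
The first term $g_0=\min(g,a_0)$ has $\mathcal E'(g_0)\le\mathcal E'(g,g_0)\le a_0$. Its contribution to (1) is therefore at most $\sqrt{2a_0\mathcal E(h)}\le2\gamma h'(v)$ in absolute value. We bound each remaining term in three steps.

*Step 1: the cutoffs have small weighted energy.* For $t>0$ let $S=\{g>t\}$, which contains no terminal. Then
$$\mathcal E'(g,h'\mathbf 1_S)-\mathcal E'(h',(g-t)_+)=h'(v)\mathbf 1_S(v)\le h'(v).$$
Only edges leaving $S$ contribute to the left side. An edge $xy$ of $H'_C$ with $x\in S$ and $y\notin S$ contributes
$$w'_{xy}\big[h'(x)(t-g(y))+h'(y)(g(x)-t)\big]\ge w'_{xy}\,|\nabla g|\,c_C/K .$$
Integrate over $t\in[a,2a]$. An edge leaves $S$ for a set of such $t$ of measure $a|\nabla\chi_a|$, and $|\nabla g|\ge a|\nabla\chi_a|$. This gives $\mathcal D'(\chi_a)\le Kh'(v)/a$.

Now fix $a$, and put $\psi=\chi_a$, $\chi=\chi_{a/2}$ and $\mu=4Kh'(v)/a$. Since $\mathcal D\le2\mathcal D'$,
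$$\mathcal D(\psi),\ \mathcal D(\chi),\ \mathcal D'(\psi),\ \mathcal D'(\chi)\ \le\ \mu .\tag{3}$$

*Step 2: $h$ has small energy under the cutoff.* Let
$$X=\sum_C\frac1{c_C}\sum_{e\in H_C}w_e\,\bar\chi^2(\nabla h)^2 .$$
Since $\chi$ vanishes on the terminals,
$$0=\mathcal E(h,\chi^2\ln h)=\sum_ew_e\nabla h\,\big(\overline{\chi^2}\,\nabla\ln h+2\,\overline{\ln h}\,\bar\chi\,\nabla\chi\big).$$
On $H_C$ we have $\nabla h\,\nabla\ln h\ge(\nabla h)^2/(2c_C)$. Also $\overline{\chi^2}\ge\bar\chi^2$ and $0\le\ln h\le\ln T$. By Cauchy–Schwarz, $X/2\le2\ln T\sqrt{X\mathcal D(\chi)}$, so
$$X\le16\mu\ln^2T.\tag{4}$$

*Step 3: comparing the two networks.* Let $\Delta_C=\mathcal E'_C-\mathcal E_C$ and $u_C=h-c_C$, so that $0\le u_C\le\gamma c_C$ on $C$. Since $\mathcal E(\psi,h)=0$,
$$\mathcal E'(\psi,h)=\sum_C\Delta_C(\psi,\chi u_C)+\sum_C\Delta_C(\psi,(1-\chi)u_C).$$

For the first sum, spectral approximation gives $|\Delta_C(f_1,f_2)|\le\gamma\sqrt{\mathcal E_C(f_1)\mathcal E_C(f_2)}$. The product rule gives $\sum_C\mathcal E_C(\chi u_C)/c_C\le2X+2\gamma^2\mathcal D(\chi)$. By Cauchy–Schwarz, (3) and (4), the first sum has absolute value $O(\gamma\mu(1+\ln T))$.

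For the second sum, note that $\psi(1-\chi)=0$ at every node. So on any edge $xy$ of $H_C$ or $H'_C$,
$$\big|\nabla\psi\,\nabla((1-\chi)u_C)\big|\le\gamma c_C\big[\psi(x)(1-\chi(y))+\psi(y)(1-\chi(x))\big]=\gamma c_C\,\nabla\psi\,\nabla\chi .$$
By Cauchy–Schwarz and (3), the second sum has absolute value at most $2\gamma\mu$.

Together these give $a|\mathcal E'(\chi_a,h)|=O(\gamma(1+\ln T))Kh'(v)$. Only terms with $a<\rho(H')$ are nonzero in (2), and there are $O(\ln(2+\rho(H')/a_0))$ of them. By (1), $|h(v)-h'(v)|\le\frac\delta2Kh'(v)$. This holds at every node, so $K\le1+K/2$. Thus $K\le2$, which proves the lemma. ∎

### 5.3 Sparsifiers with small total resistance

Lemma 1 is weak when a network has many light edges, and a Schur complement can have very light edges. To apply the lemma recursively, we show that Step 4 keeps the total resistance under control.

**Lemma 3.** *Let $C$ be the subgraph induced by a cluster, and let $P$ be its portals. With high probability, its replacement $C'$ satisfies $C'\approx_\gamma\mathrm{SC}(C,P)$, has $\tilde O(|P|/\gamma^2)$ edges, and has $\rho(C')=\tilde O(\rho(C)/\gamma^4)$.*

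*Proof.* The first two claims follow from Theorem 1(b) and (c). For an edge $e$ of $C'$, let $R_e$ be the effective resistance between its endpoints in $C$. Step (b) changes effective resistances by a factor of at most 2. So by (c), $w'_eR_e\ge1/\kappa$ with $\kappa=O(\gamma^{-2}\log n)$, and
$$\rho(C')\le\kappa^2\sum_ew'_eR_e^2 .$$
It remains to show that this sum is $O(\rho\log n)$, where $\rho=\rho(C)$.

Let $L$ be the Laplacian of $C$. Put $z_x=L^{+/2}\mathbf 1_x$, and $z_e=z_x-z_y$ for $e=xy$. Squared distances between the $z_x$ are effective resistances. Since $\mathcal E_{C'}\le2\mathcal E_C$,
$$\sum_ew'_ez_ez_e^\top\preceq2I.\tag{5}$$

Fix $r>0$. Walk around a spanning tree of $C$, with edge lengths $1/w_e$. The walk has length at most $2\rho$. Mark its first node, and mark the current node whenever the length since the last mark exceeds $r/16$. There are at most $1+32\rho/r$ marks, and every $z_x$ is within $\sqrt r/4$ of a marked point.

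Let $U$ be the span of the differences of marked points, so $\dim U\le32\rho/r$. Each $z_e$ is within $\sqrt r/2$ of $U$. If $R_e\ge r$, its projection onto $U$ therefore has squared norm at least $3R_e/4$. Taking the trace of (5) on $U$ gives
$$\sum_{e:\,R_e\ge r}w'_eR_e\le\tfrac83\dim U\le86\rho/r .$$
The same sum is at most $2n$ by (5), and it is empty for $r>\rho$. Integrating over $r$ gives $\sum_ew'_eR_e^2=O(\rho\log n)$. ∎

### 5.4 Accuracy and running time

Let $\Lambda=(\eta^{-1}\log n)^{c_1}$ for a sufficiently large constant $c_1$. We condition on the success of all randomized subroutines.

By Lemma 3, Reduce multiplies the total resistance by at most $\Lambda$. It multiplies the total weight by at most $1+\gamma$, because a weighted degree is the energy of an indicator function and Schur complements do not increase it. So every network that arises has total resistance $n^{O(\log n)}$ and total weight $n^{O(1)}$.

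A function $f$ vanishing on the terminals satisfies $f(x)^2\le\rho(H)\mathcal E_H(f)$. Theorem 1(a) therefore gives any inverse-polynomial pointwise accuracy in near-linear time. It follows that Reduce runs in time $\Lambda|E(H^0)|$.

**Lemma 4.** *With high probability, every call to Reduce satisfies the following.*

1. *$Z^2_\ell(\pi(x))+\tau=(1\pm O(\gamma\log^3n))(Z^0_\ell(x)+\tau)$ for all nodes $x$ and all $\ell\in\Gamma$.*
2. *$b(H^2)\le(1+4\gamma)\,b(H^0)$ and $\Phi(H^2)\le\Lambda\,\Phi(H^0)$.*
3. *$|E(H^2)|\le\Lambda\big(|\Gamma|+\sqrt{b(H^0)\Phi(H^0)}/\tau\big)$.*

*Proof.* We follow the steps of the procedure.

*Grounding.* The maximum principle gives $Z^0_\ell-\sigma\le Z^1_\ell\le Z^0_\ell$. The function $(Z^0_\ell-\sigma)_+/(1-\sigma)$ vanishes on the merged nodes and has the terminal values of $Z^1_\ell$. Hence $b(H^1)\le b(H^0)/(1-\sigma)^2$.

Every surviving edge has an endpoint with $Z^0_\Gamma>\sigma/2$, so $\rho(H^1)\le4\Phi(H^0)/\sigma$. Therefore
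$$\Psi:=\Phi(H^1)+\tau\rho(H^1)\le5\Phi(H^0)/\gamma.\tag{6}$$

*Sketching.* By the triangle inequality,
$$|\nabla Z^1_\Gamma(e)|\le\lambda_e\le\|\nabla Z^1(e)\|_1+\sigma/|E(H^1)| .$$
The value that one row contributes to $\lambda_e$ is at least $|\sum_\ell s_\ell\nabla Z^1_\ell(e)|$, where the $s_\ell$ are independent random signs. Given the other signs, one of the two choices of $s_\ell$ makes this at least $|\nabla Z^1_\ell(e)|$. With $O(\log n)$ rows, we thus have $\lambda_e\ge|\nabla Z^1_\ell(e)|$ for all $e$ and $\ell$ with high probability. Consequently $Z^1_\Gamma$ and each $Z^1_\ell$ vary by at most $\sigma$ on each cluster.

*Clustering.* Lemma 1 with $\theta=\tau/m$ gives
$$\sum_e\lambda_e\le\sqrt{b(H^1)\,\Psi\,\ln(1+m/\tau)}+\sigma .$$
Theorem 1(d) cuts at most $O(\log n)/\sigma$ times this many edges. The number of portals is at most twice the number of cut edges plus $|\Gamma|+1$. Claim 3 now follows from (6) and Lemma 3.

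*Elimination.* Let $H^*$ be the network obtained by using exact Schur complements in Step 4. Its scores are those of $H^1$ restricted to the portals, and they have the same energies. Using them as test functions in $H^2$ gives $b(H^2)\le(1+\gamma)b(H^1)$. This proves the first half of claim 2.

Let $A$ be $\Gamma$ or a single label, and put $h=1+Z^1_A/\tau$. Then $1\le h\le n+1$, and $h$ varies by at most $\gamma$ on each cluster. Lemma 2 applies to $H^*$ and $H^2$, with the cut edges as the common edges and $\delta=O(\gamma\log^3n)$. At every portal it gives
$$Z^2_A+\tau=(1\pm O(\gamma\log^3n))(Z^1_A+\tau).\tag{7}$$
Grounding and moving to a portal each change a score by at most $\gamma\tau$. This proves claim 1.

Finally, (7) gives $Z^2_\Gamma\le2(Z^1_\Gamma+\tau)$ at the portals, and $Z^1_\Gamma+\tau$ varies by a factor of at most 2 on each cluster. Cut edges keep their weights. By Lemma 3, the total resistance within each cluster grows by a factor $\tilde O(\gamma^{-4})$. Hence $\Phi(H^2)\le\tilde O(\gamma^{-4})\Psi$, and (6) completes claim 2. ∎

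We can now prove the main result.

**Theorem 3.** *With high probability, Coarse-Sketch uses time and space*
$$m^{1/D}\,(\eta^{-1}\log n)^{O(D)}\Big(|E|+\frac{\sqrt{b|E|}}{\tau}\Big),$$
*and its estimates satisfy*
$$|\hat Y_\ell(v)-Y_\ell(v)|\le\eta\,(Y_\ell(v)+\tau)\qquad\text{for all }v\text{ and }\ell .$$
*Each estimate can be read in time $O(D)$, and the algorithm outputs a label of largest estimate at every node. For $\eta=n^{-o(1)}$, a suitable $D$ gives total time $n^{o(1)}|E|(1+\sqrt\phi/\tau)$.*

*Proof.* Apply Lemma 4(1) along the path from the root to the leaf $\ell$. The quantity $Y_\ell(v)+\tau$ is preserved to a factor $1\pm O(D\gamma\log^3n)$. By the choice of $\gamma$, this is within $1\pm\eta$, including the error of the final solve.

When a label set splits into its children, $b$ and $\Phi$ are sums over labels, and merging terminals into the ground does not increase the remaining labels' terms. The root has $\Phi(G)\le|E|$. By Lemma 4(2), the networks at depth $j$ therefore satisfy
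$$\sum_\Gamma b(H_\Gamma)\le2b,\qquad \sum_\Gamma\Phi(H_\Gamma)\le\Lambda^j|E| .$$
By Lemma 4(3) and Cauchy–Schwarz, the networks at depth $j+1$ have at most
$$\Lambda\Big(m+\sqrt{2b\Lambda^j|E|}\,/\,\tau\Big)$$
edges in total. Each network is processed once for each of its at most $\lceil m^{1/D}\rceil$ children, at a cost of $O(\Lambda)$ per edge. This also covers the maps $\pi$ and the upward pass. Since $m\le|E|+1$, summing over $j$ gives the stated bound.

If $\eta=n^{-o(1)}$, then $\log\Lambda=o(\log n)$. Taking $D=\lceil\sqrt{\log n/\log\Lambda}\,\rceil$ makes the leading factor $n^{o(1)}$. ∎

### 5.5 Predicting a label at every node

Call a label *$\eta$-best* at $v$ if its score is at least $1-\eta$ times the largest score at $v$. If the largest score is $y\ge\tau$, then every estimate at $v$ has error at most $2\eta y$, so the output label is $4\eta$-best. In the harmonic method the scores at a node sum to 1, so we may always take $\tau=1/m$.

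**Corollary 1.** *For the harmonic method and $\eta=n^{-o(1)}$, an $\eta$-best label at every node can be found with high probability in time $n^{o(1)}(|E|+m\sqrt{b|E|})$.*

On an unweighted bounded-degree graph with $O(1)$ seeds per label, $b=O(m)$. The running time is then almost linear for all $m\le n^{1/3}$.

Randomly placed seeds allow a larger $\tau$, and give a bound that does not involve $m$.

**Corollary 2.** *Let $G$ be unweighted, with maximum degree $\Delta=O(1)$. Give its nodes arbitrary labels, and make each node a seed independently with probability $p\ge4\ln n/n$. For the harmonic method and $\eta=n^{-o(1)}$, an $\eta$-best label at every node can be found with high probability in time $n^{5/4+o(1)}$.*

*Proof.* Fix a node $v_1$. Let $v_{i+1}$ be the node at which a random walk from $v_1$ is most likely to first leave $\{v_1,\dots,v_i\}$. There are at most $\Delta i$ candidates, so this probability is at least $1/(\Delta i)$.

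The sequence does not depend on the seeds. With probability at least $1-n^{-3}$, its first $r=\lceil3\ln n/p\rceil$ nodes include a seed. The label of the first such seed has score at least $1/(\Delta r)$ at $v_1$.

By a union bound over $v_1$, we may take $\tau=\max\{1/m,\,1/(\Delta r)\}$. With high probability, $m$ and $b$ are both $O(pn)$. Theorem 3 then gives time $n^{1+o(1)}(1+\sqrt p\,\min\{pn,1/p\})$, which is largest at $p=n^{-1/2}$. ∎

With the same choice of $\tau$, the earlier methods in Section 2 give $\tilde O(n^{3/2})$.

## 6 Is the Square Root Necessary?

One might hope to replace $\sqrt\phi$ by $\phi$, so that only the seeds pay for the width. We show that no polynomial improvement of Corollary 1 is possible under SETH for randomized algorithms.

In the Orthogonal Vectors problem, we are given two sets of $N$ vectors in $\{0,1\}^k$ and ask whether some pair, one from each set, is orthogonal. Under SETH, for every $\zeta>0$ there is a $c$ such that the problem with $k=c\log N$ cannot be solved in time $O(N^{2-\zeta})$ [17, 18]. Splitting one set into blocks shows that sets of sizes $M\le N$ cannot be handled in time $O(MN^{1-\zeta})$ for all $c$ either.

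**Theorem 4.** *Fix $0<\alpha\le\beta\le1$ with $\alpha+(1+\beta)/2>1$, and fix $\zeta>0$. Consider the harmonic method on unweighted graphs with at most $s$ edges, at most $s^\alpha$ labels, and seed volume at most $s^\beta$. Under SETH, no algorithm finds a $(1/\log^2s)$-best label at every node in time $O(s^{\alpha+(1+\beta)/2-\zeta})$.*

*Proof.* For a size parameter $t$, set
$$M=\lceil t^\alpha\rceil,\qquad N=\lceil t^{(1+\beta)/2}\rceil,\qquad q=\lceil t^{\beta-\alpha}\rceil .$$
Take sets $\mathcal A$ and $\mathcal B$ of $M$ and $N$ vectors of dimension $O(\log N)$. Discard the coordinates on which all of $\mathcal B$ vanishes. Append two coordinates that are 0 throughout $\mathcal A$ and 1 throughout $\mathcal B$. Let $k$ be the resulting dimension. Build a connected graph as follows.

- Create a *hub* for each coordinate $i$.
- For each $a\in\mathcal A$ and each $i$, attach $q$ pendant seeds to hub $i$. Give them the label $a$ if $a_i=0$, and a private label $(a,i)$ otherwise.
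- For each $x\in\mathcal B$, create a node $x$. Join it to each hub $i$ with $x_i=1$ by a separate path of length $J=\lceil10kN/(qM)\rceil$.

A score is the probability that a random walk first meets the seeds at that label. A walk from a non-seed ends by stepping from some hub to a uniformly random one of its $qM$ seeds. So every score at a non-seed is at most $1/M$.

From a hub, the walk reaches a node of $\mathcal B$ before a seed with probability at most $(N/J)/(qM)\le1/(10k)$. Otherwise it ends at a uniformly random seed of that hub. Thus the score of a label at a hub is within $1/(10kM)$ of $1/M$ if the label occurs there, and within $1/(10kM)$ of 0 if it does not.

The score at $x$ is the average of the scores at its hubs. If $a$ is orthogonal to $x$, then $a$ occurs at all of these hubs, so its score is at least $(1-0.1/k)/M$. Any other label, private or not, is missing from at least one of them, so its score is at most $(1-0.9/k)/M$. The ratio of the second bound to the first is at most $1-0.8/k$.

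The graph has $\tilde O(t)$ edges, $\tilde O(t^\alpha)$ labels, and seed volume $\tilde O(t^\beta)$. It therefore meets the hypotheses with some $s=\tilde O(t)$, $s\ge t$. For large $t$ we have $1/\log^2s<0.8/k$. So whenever $x$ has an orthogonal partner, the label returned at $x$ is one. We check all returned labels in time $O(Nk)$.

The assumed algorithm would thus solve the instance in time $\tilde O(t+MNt^{-\zeta})$. Since $\alpha+(1+\beta)/2>1$, this is $O(MN^{1-\zeta'})$ for some $\zeta'>0$ that does not depend on $c$. This contradicts SETH. ∎

By Corollary 1 and Theorem 4, the time exponent of this prediction problem under SETH is exactly
$$\max\{1,\ \alpha+(1+\beta)/2\}.$$

The construction also explains why we scale the weights to be at least 1. Replacing each path by one edge of weight $1/J$ leaves the scores at the remaining nodes unchanged and leaves only $\tilde O(N)$ edges. With arbitrarily light edges, a small seed volume therefore gives no polynomial saving over $m|E|$.

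## 7 Conclusion

A count-min sketch lets labels share the work of propagation. We have shown that nodes can share it as well, which reduces the effective width from $1/\tau$ to $\sqrt\phi/\tau$, and that this factor is optimal under SETH. The results are asymptotic, and we have not implemented the algorithm.

Several questions remain open. Our recursion loses a polylogarithmic factor at each level, and removing this loss would replace $n^{o(1)}$ by a power of $\log n$. Theorem 2 achieves purely additive error, while the fast construction in Theorem 3 also allows a small relative error. Finally, Theorem 4 uses chosen seeds and inverse-polylogarithmic accuracy, so it settles neither the case of constant $\eta$ nor the optimality of the exponent $5/4$ for random seeds.
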